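\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\grd}{\gamma_{\rm gr}}
\newcommand{\gmin}{\gamma_{\rm gr}^{\min}}
\newcommand{\gz}{\gamma_{\rm gr}^{Z}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}

\journal{}

\begin{document}

\begin{frontmatter}

\title{General Grundy domination when the set of closed neighborhoods is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the general Grundy domination problem, the vertices of a set $C$ dominate their closed neighborhoods and the others dominate their open neighborhoods. We ask how much is lost when a legal sequence has to be chosen before $C$ is known. We show that the supremum of the ratio of lengths is exactly 2. Our main result concerns the vertices left out of the sequence. We construct connected graphs on $n$ vertices in which every $C$ admits a legal sequence omitting at most $6n^{9/10}$ vertices, while every sequence that is legal for all $C$ omits at least $n/6$. In the other direction, the loss in omitted vertices is at most quadratic. Equivalently, the zero forcing number is bounded by a polynomial in the enhanced zero forcing number, but not by a linear function of it.
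\end{abstract}

\end{frontmatter}

\section{Introduction}

A greedy covering procedure accepts a set whenever it covers something new. The longest possible run of this procedure on the closed neighborhoods of a graph defines the \emph{Grundy domination number} \cite{BGMRR}, and on the open neighborhoods it defines the \emph{Grundy total domination number} \cite{BHR}. Camp\^elo and Sever\'in \cite{CS} unified the two parameters. They fix a set $C$ of vertices, use closed neighborhoods in $C$ and open neighborhoods elsewhere, and denote the resulting number by $\grd(G;C)$.

They also computed $\grd(G;C)$ for paths and web graphs with an arbitrary $C$. Both proofs begin with a sequence that is legal whatever $C$ is. We call such a sequence \emph{robust}. In both families this sequence turns out to be optimal for $C=V$. Thus someone who must commit to a sequence before seeing $C$ can guarantee as much as someone who sees $C$ first.

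Is this true, at least approximately, in every graph? That is, how does the largest length $\gz(G)$ of a robust sequence compare with
\[
\gmin(G)\doteq\min_{C\subseteq V}\grd(G;C)\,?
\]

The question has a counterpart in zero forcing. Robust sequences turn out to be the Z-sequences of Bre\v sar et al.~\cite{BBG}, who proved that $n-\gz(G)$ is the \emph{zero forcing number} $Z(G)$. Lin \cite{LIN} gave similar identities for $C=V$ and $C=\emptyset$. His argument also identifies $n-\gmin(G)$ with the \emph{enhanced zero forcing number} $\Zh(G)$ of Barioli et al.~\cite{BBF}. This parameter satisfies $M(G)\le\Zh(G)\le Z(G)$, where $M(G)$ is the maximum nullity, and it was introduced to improve on the bound $Z(G)$.

The improvement can be strict: for the pentasun, $\Zh=2$ and $Z=3$ \cite{BBF}. Unions and vertex sums of such graphs give large differences (compare \cite{BFH}), but only bounded ratios. As far as we know, it has not been determined whether $Z/\Zh$ is bounded. We prove the following.
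\begin{itemize}
\item The supremum of $\gmin(G)/\gz(G)$ is 2 (Theorem \ref{RATIO}). The upper bound comes from \cite{BBG}; the examples are new.
\item Every graph satisfies $Z\le\Zh(\Zh+1)$ (Proposition \ref{UPPER}). This is a short deduction from a theorem of Cameron, Janssen, Mathew and Zhang \cite{CJMZ}.
\item There are arbitrarily large connected graphs with $Z\ge n/6$ and $\Zh\le 6n^{9/10}$ (Theorem \ref{MAIN}). In particular, $Z/\Zh$ can grow polynomially.
\end{itemize}

In Section \ref{SPROP}, we relate the problem to forcing and prove the quadratic bound. In Section \ref{SRATIO}, we determine the extremal ratio of lengths. In Section \ref{SRANDOM}, we obtain the random hypergraphs needed for the main construction, which is given in Section \ref{SMAIN}. Section \ref{SCONC} lists what remains open.

\subsection{Definitions and notation}

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices with no isolated vertex. We write $[t]\doteq\{1,\dots,t\}$ and $z^+\doteq\max\{z,0\}$.

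A sequence of sets is \emph{legal} if each of them contains an element that belongs to none of the earlier ones. For a finite list $\LL$ of sets, with repetitions allowed, $\rho(\LL)$ is the largest length of a legal sequence of members of $\LL$. Subsequences of legal sequences are legal. Hence adding a member to $\LL$ increases $\rho(\LL)$ by 0 or 1.

Given $C\subseteq V$, let $N\la v\ra\doteq N[v]$ for $v\in C$ and $N\la v\ra\doteq N(v)$ for $v\notin C$. Note that $u\in N\la v\ra$ if and only if $v\in N\la u\ra$. A sequence $(v_1,\dots,v_k)$ is \emph{legal for $G;C$} if $(N\la v_1\ra,\dots,N\la v_k\ra)$ is legal. The largest length of such a sequence is $\grd(G;C)$.

Suppose that each vertex is blue or white. In \emph{$C$-forcing}, a vertex $a$ of either color may \emph{force} $b$, turning it blue, when $b$ is the only white vertex of $N\la a\ra$. Let $Z(G;C)$ be the least size of an initial blue set from which all of $V$ can be turned blue. This is zero forcing on the graph with a loop at each vertex of $C$, and by definition
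\[
\Zh(G)=\max_{C\subseteq V} Z(G;C).
\]
The number $Z(G)$ is defined in the same way, with the rule that a \emph{blue} vertex may force its only white neighbor.

A \emph{fort} is a non-empty set $F\subseteq V$ such that no vertex outside $F$ has exactly one neighbor in $F$. We denote by $\mathrm{ft}(G)$ the largest number of pairwise disjoint forts, and by $\mathrm{pw}(G)$ the pathwidth.

\section{Robust sequences} \label{SPROP}

\subsection{Relation with forcing}

\begin{prop} \label{DICT}
For every $C$ we have $Z(G;C)=n-\grd(G;C)$. Moreover,
\[
\Zh(G)=n-\gmin(G)\qquad\text{and}\qquad Z(G)=n-\gz(G).
\]
\end{prop}
\begin{proof}
We follow \cite[Lemma 2.1]{LIN}. Let $b_1,\dots,b_k$ be the white vertices. They can be $C$-forced in this order if and only if, for each $i$, some vertex $a$ satisfies $b_i\in N\la a\ra$ and $b_j\notin N\la a\ra$ for all $j>i$. By symmetry, this says that $(b_k,\dots,b_1)$ is legal for $G;C$. The first two identities follow.

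A sequence $(v_1,\dots,v_k)$ is a \emph{Z-sequence} if
\begin{equation} \label{ZSEQ}
N(v_i)\setminus\bigcup_{j<i}N[v_j]\neq\emptyset\qquad\text{for all } i\in[k].
\end{equation}
A Z-sequence is clearly robust. Conversely, a robust sequence satisfies \eqref{ZSEQ} at position $i$ because it is legal for $C=V\setminus\{v_i\}$. Finally, the longest Z-sequences have length $n-Z(G)$ by \cite{BBG}; see also \cite[Theorem 2.2]{LIN}.
\end{proof}

In an ordinary zero forcing process, each vertex forces at most once and is forced at most once. The forces therefore partition $V$ into paths, one for each initially blue vertex. A path contains at most two leaves of $G$, which gives a well-known bound.

\begin{obs} \label{LEAVES}
If $G$ has $t$ leaves, then $Z(G)\ge t/2$.
\end{obs}

Leaves behave differently once $C$ is known. Let $y$ be a leaf with neighbor $x$. If $y\in C$, then $y$ forces itself as soon as $x$ is blue, so $y$ may be ignored. If $y\notin C$, then $y$ forces $x$ at the start and $x$ forces $y$ at the end, so both may be ignored.

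For example, the pentasun is a 5-cycle with a leaf attached to each vertex, and $Z\ge3$ by Observation \ref{LEAVES}. For any $C$, what remains to be forced is an induced subgraph of the cycle, and two blue vertices suffice. The main construction exploits the same behavior of leaves.

\subsection{A quadratic upper bound}

It is proved in \cite[Corollary 4.10]{CJMZ} that every graph satisfies
\begin{equation} \label{CJMZ}
Z(G)\le(\mathrm{pw}(G)+1)\,\mathrm{ft}(G).
\end{equation}
Each factor can be controlled by a suitable choice of $C$. The two arguments are versions of known ones; compare \cite{BBF} and \cite[Proposition 6.3]{CHKMS}.

\begin{prop} \label{UPPER}
If for every $C$ some legal sequence of $G;C$ omits at most $k$ vertices, then some robust sequence omits at most $k(k+1)$ vertices. That is, $Z(G)\le\Zh(G)(\Zh(G)+1)$.
\end{prop}
\begin{proof}
First take $C=V$. Consider a process that starts from a set $B$ with $|B|\le k$ and forces $b_1,b_2,\dots$ in this order. Let $A_t$ be the set of blue vertices having a white neighbor after $t$ forces. Only $b_t$ can belong to $A_t\setminus A_{t-1}$. If $b_t$ forces itself, it has no white neighbor, so $b_t\notin A_t$. Otherwise, the vertex that forces it belongs to $A_{t-1}\setminus A_t$. Thus $|A_t|\le k$ for all $t$. The bags $B$, $A_0\cup\{b_1\}$, $A_1\cup\{b_2\},\dots$ form a path decomposition, so $\mathrm{pw}(G)\le k$.

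Now let $F_1,\dots,F_t$ be disjoint forts. Let $C$ consist of the vertices that lie in some $F_i$ and have a neighbor in the same $F_i$. Then $|N\la v\ra\cap F_i|\neq1$ for all $v$ and $i$. No vertex of $F_i$ can be forced while all of $F_i$ is white, and so $t\le Z(G;C)\le k$. The result follows from \eqref{CJMZ}.
\end{proof}

\section{The ratio of lengths} \label{SRATIO}

By \cite[Proposition 3.3]{BBG}, we have $\grd(G;\emptyset)\le2\gz(G)$. One might expect a smaller constant after minimizing over all $C$. We show that the constant cannot be improved.

We use a theorem of Erd\H os and Hajnal \cite{EH}: for every $t\ge2$, there is a $t$-uniform hypergraph of girth at least 5 in which every 2-coloring of the vertices has a monochromatic hyperedge. The girth condition means that the incidence graph has no cycle of length less than 10. Placing a fixed graph on each hyperedge is a device of Ne\v set\v ril and R\"odl \cite{NR}, which we apply to the complement.

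\begin{thm} \label{RATIO}
Every graph satisfies $\gz(G)\le\gmin(G)\le2\gz(G)$. For every $s\ge1$, there is a connected graph with $\gmin(G)\ge2s$ and $\gz(G)\le s+4$.
\end{thm}
\begin{proof}
Only the second assertion needs a proof. Take a $3s$-uniform hypergraph as above, and add one hyperedge on new vertices. In each hyperedge, select $s$ disjoint pairs. Two vertices are adjacent in $G$ if they form a selected pair or lie in no common hyperedge. The added hyperedge is completely joined to the rest, so $G$ is connected. Two hyperedges share at most one vertex. Hence each hyperedge induces a matching of $s$ edges together with $s$ isolated vertices.

Let $C\subseteq V$. Some hyperedge $e$ is contained in $C$ or disjoint from $C$. In the first case, $e$ contains an independent set of $2s$ vertices. These form a legal sequence, since each is the first to dominate itself. In the second case, the $2s$ matched vertices of $e$ form a legal sequence, since each is the first to dominate its mate. Therefore $\gmin(G)\ge2s$.

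We claim that every 4-cycle $abcd$ of the complement $\overline G$ lies in one hyperedge. The cycle gives a closed walk $a,e_1,b,e_2,c,e_3,d,e_4,a$ in the incidence graph. By the girth condition, the edges of this walk form a tree. If $e_1\ne e_2$, then $b$ lies on the path from $a$ to $c$ in this tree. This is impossible, since the second half of the walk avoids $b$. Thus $e_1=e_2$, and similarly $e_3=e_4$. Both hyperedges contain $a$ and $c$, so they coincide.

Now let $(v_1,\dots,v_k)$ be a robust sequence with $k\ge5$, and choose $u_i$ in the set displayed in \eqref{ZSEQ}. The vertices $u_i$ are distinct, and $v_ju_i$ is an edge of $\overline G$ whenever $j<i$. By the claim, $v_1,v_2,u_{k-1},u_k$ lie in one hyperedge $e$. For $3\le i\le k-2$, each of the 4-cycles $v_1u_{k-1}v_iu_k$ and $v_1u_iv_2u_k$ lies in a hyperedge containing $v_1$ and $u_k$, which must be $e$. So the pairs $v_iu_i$ with $3\le i\le k-2$ are edges of $G[e]$. They are distinct, because $u_i\notin\{v_j,u_j\}$ for $j<i$. Hence $k-4\le s$.
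\end{proof}

\section{Long legal sequences in random hypergraphs} \label{SRANDOM}

The graphs of Theorem \ref{RATIO} have only short legal sequences, and say nothing about $Z/\Zh$. To separate these two parameters, we need lists of sets whose legal sequences use almost every member.

\subsection{A random list}

The next statement is a form of the decoding property of Luby's LT codes \cite{LUBY}. The distribution is his ideal soliton distribution without its sets of size one. We prove the estimate that we need.

\begin{prop} \label{LT}
For every $h\ge2$, there is a probability distribution $\mu$ on the subsets of $[h]$ such that, for every $t\ge0$, independent samples $S_1,\dots,S_t$ satisfy
\[
\E\,\rho(S_1,\dots,S_t)\ge h-7\sqrt h-(h-t)^+.
\]
\end{prop}
\begin{proof}
Give each $S\subseteq[h]$ with $|S|\ge2$ the weight
\[
w(S)\doteq\int_0^1 z^{|S|-2}(1-z)^{h-|S|}\,dz.
\]
For distinct elements $r,r'$ of a set $U\subseteq[h]$, the binomial theorem gives
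\begin{equation} \label{PAIR}
\sum_{S:\,S\cap U=\{r,r'\}}w(S)=\int_0^1(1-z)^{|U|-2}\,dz=\frac1{|U|-1}.
\end{equation}
Apply this with $U=\{r,\dots,h\}$ and sum over $r'>r$. The sets whose second largest element is $r$ have total weight 1, for each $r\in[h-1]$. Thus $\mu\doteq w/(h-1)$ is a probability distribution.

First let the number $T$ of samples be Poisson with mean $h-1$. The multiplicities of the sets $S$ in the resulting list $\LL$ are then independent Poisson variables with means $w(S)$.

We build a legal sequence in $h$ steps, starting from $U=[h]$. At each step, let $R$ be the set of elements $r\in U$ such that $S\cap U=\{r\}$ for some member $S$ of $\LL$. If $R\ne\emptyset$, take its least element $r$ and append one such member $S$ to the sequence. If $R=\emptyset$, let $r$ be the least element of $U$. In either case, delete $r$ from $U$. The sequence is legal, because the members already appended do not meet the current set $U$.

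Index the steps by $L\doteq|U\setminus\{r\}|$, which runs from $h-1$ down to 0. Let $Q_L\doteq|R\setminus\{r\}|$, and let $X_L$ be the number of elements that enter $R$ when $r$ is deleted. Then
\[
Q_{h-1}=0,\qquad Q_{L-1}=(Q_L+X_L-1)^+.
\]
An element that enters $R$ stays there until it is deleted, and then contributes one term to the sequence. Hence $\rho(\LL)\ge\sum_{L=1}^{h-1}X_L$.

The history up to the choice of $r$ depends only on the multiplicities of sets with $|S\cap U|\le1$. An element $r'\in U\setminus(R\cup\{r\})$ enters $R$ exactly when some member satisfies $S\cap U=\{r,r'\}$. By \eqref{PAIR}, given the history, $X_L$ is binomial with parameters $L-Q_L$ and $1-e^{-1/L}$. Its conditional variance is at most 1, and its conditional mean satisfies
\begin{equation} \label{MEAN}
1-\frac{Q_L}L-\frac1{2L}\ \le\ \E[X_L\mid\text{history}]\ \le\ 1-\frac{Q_L}L.
\end{equation}
So the conditional mean of $Q_L+X_L-1$ lies between $-1/2$ and $(1-1/L)Q_L$, and
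\[
\E Q_{L-1}^2\le(1-1/L)^2\,\E Q_L^2+2.
\]
Since $4(L-1)^2/L+2\le4(L-1)$ for $L\ge2$, downward induction gives $\E Q_L^2\le4L$ for all $L\ge1$. Therefore $\E Q_L\le2\sqrt L$, and \eqref{MEAN} yields
\[
\E\,\rho(\LL)\ge\sum_{L=1}^{h-1}\Bigl(1-\frac2{\sqrt L}-\frac1{2L}\Bigr)\ge h-6\sqrt h.
\]

Finally, passing from the first $T$ samples to the first $t$ decreases $\rho$ by at most $(T-h)^++(h-t)^+$. We have $\E(T-h)^+\le\sqrt{\operatorname{Var}T}\le\sqrt h$, which completes the proof.
\end{proof}

\subsection{Few schemes serve all subsets}

Fix an integer $q\ge2$, and let
\[
h\doteq q^2,\qquad m\doteq q^3,\qquad J\doteq\{0,\dots,q-1\}^2.
\]
A \emph{scheme} $\sigma$ assigns to each $b\in[m]$ a \emph{level} $g(b)\in[q]$ and two sets $S(b),S'(b)\subseteq[h]$. For $A\subseteq[m]$ and $g\in[q]$, the list $\LL_g(\sigma,A)$ consists of
\begin{itemize}
\item the sets $S(b)$ with $b\in A$ and $g(b)=g$, and
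\item the sets $S'(b)$ with $b\notin A$ and $g(b)=g-1$.
\end{itemize}
Each $b$ contributes at most one member to these $q$ lists. The \emph{loss} of $\sigma$ on $A$ is
\[
\ell(\sigma,A)\doteq m-\sum_{g=1}^q\rho(\LL_g(\sigma,A)).
\]

\begin{prop} \label{SCHEMES}
There are schemes $\sigma_j$, $j\in J$, such that
\[
\frac1{|J|}\sum_{j\in J}\ell(\sigma_j,A)\le10q^2\qquad\text{for every }A\subseteq[m].
\]
\end{prop}
\begin{proof}
Choose all levels uniformly from $[q]$ and all sets according to $\mu$, independently. Fix $A$ and $j$.

Let $g\ge2$. Each $b$ contributes to $\LL_g(\sigma_j,A)$ with probability $1/q$, whether or not $b\in A$. The size $t$ of this list is therefore binomial with mean $h$, and $\E(h-t)^+\le\sqrt h=q$. Given the levels, its members are independent samples from $\mu$. Proposition \ref{LT} gives $\E\,\rho(\LL_g(\sigma_j,A))\ge q^2-8q$. Ignoring the list with $g=1$, we obtain
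\[
\E\,\ell(\sigma_j,A)\le q^3-(q-1)(q^2-8q)\le9q^2.
\]

The sum $Y\doteq\sum_j\ell(\sigma_j,A)$ thus has mean at most $9q^4$. It is a function of $|J|m=q^5$ independent triples $(g(b),S(b),S'(b))$. Changing one triple removes at most one member from the lists and adds at most one, so it changes $Y$ by at most 1.

McDiarmid's inequality \cite{MCD} states that a function of $N$ independent variables with this property exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/N)$. Hence
\[
\Pr(Y>10q^4)\le\exp(-2q^8/q^5)=e^{-2m}.
\]
There are $2^m<e^{2m}$ sets $A$, so some choice of the schemes works for all of them.
\end{proof}

\section{A polynomial separation} \label{SMAIN}

We now build a graph containing all the schemes $\sigma_j$ at once. The graph consists of many cells placed in a box of $\mathbb Z^3$. Once $C$ is known, we select a scheme that is good for the average cell and sweep the box in a direction associated with that scheme. During this sweep, the edges of the other schemes cause no obstruction.

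The geometric idea comes from multidimensional linear recurrences, which can be solved for any vertex of their Newton polytope; see \cite{BL} for Ledrappier's example and its generalizations.

\subsection{The construction}

For $j=(j_1,j_2)\in J$ and $p\in\mathbb Z^3$, define
\[
a_j\doteq(j_1,\ j_2,\ 2q^2-j_1^2-j_2^2),\qquad
\lambda_j(p)\doteq2j_1p_1+2j_2p_2+p_3.
\]
Then $\lambda_j(a_i)=2q^2+\|j\|^2-\|i-j\|^2$, where $\|\cdot\|$ is the Euclidean norm. Consequently,
\begin{equation} \label{CONVEX}
0<\lambda_j(a_i)<\lambda_j(a_j)\qquad\text{for all distinct } i,j\in J.
\end{equation}

Let $\Omega\doteq[q^2]\times[q^2]\times[q^3]$, so that $|\Omega|=q^7$. A point $p\in\Omega$ is \emph{$j$-interior} if $p-a_j\in\Omega$. Comparing the coordinates of $a_j$ with the sides of $\Omega$, the number of points that are not $j$-interior is at most
\begin{equation} \label{BOUNDARY}
\Bigl(\frac1q+\frac1q+\frac2q\Bigr)q^7=4q^6.
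\end{equation}

For each $p\in\Omega$, the graph $G_q$ has a \emph{cell} consisting of $m$ disjoint paths
\[
y_{p,b}\,x_{p,b}\,u_{p,b},\qquad b\in[m].
\]
Since $m=qh$, we can fix a bijection between $[m]$ and $[q]\times[h]$. We write $u_p(g,r)$ for the vertex $u_{p,b}$ whose index corresponds to $(g,r)$. This second labeling is unrelated to the levels in the schemes.

Take the schemes of Proposition \ref{SCHEMES}, and let $g_j(b),S_j(b),S_j'(b)$ be the data of $\sigma_j$. For every $j\in J$, every $j$-interior point $p$ and every $b\in[m]$, add the following edges:
\begin{enumerate}
\item[E1)] join $x_{p,b}$ to $u_{p-a_j}(g_j(b),r)$ for all $r\in S_j(b)$;
\item[E2)] if $g_j(b)<q$, join $u_{p,b}$ to $u_{p-a_j}(g_j(b)+1,r)$ for all $r\in S_j'(b)$.
\end{enumerate}
The graph $G_q$ has $3q^{10}$ vertices, and all $q^{10}$ vertices $y_{p,b}$ are leaves.

Given $j$, say that cell $p'$ is \emph{earlier} than cell $p$ if $\lambda_j(p')<\lambda_j(p)$.

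\begin{obs} \label{NBRS}
Fix $j\in J$ and $p\in\Omega$.
\begin{enumerate}
\item[(i)] Apart from $y_{p,b}$ and $u_{p,b}$, all neighbors of $x_{p,b}$ are $u$-vertices of earlier cells.
\item[(ii)] Let $p$ be $j$-interior. The neighbors of $u_{p-a_j}(g,r)$ in cell $p$ are the vertices $x_{p,b}$ with $g_j(b)=g$ and $r\in S_j(b)$, and the vertices $u_{p,b}$ with $g_j(b)=g-1$ and $r\in S'_j(b)$. The rest of its closed neighborhood consists of $x$- and $u$-vertices of earlier cells.
\end{enumerate}
\end{obs}
\begin{proof}
The vertices in (i) lie in cells $p-a_i$, which are earlier by \eqref{CONVEX}. The closed neighborhood in (ii) contains no $y$-vertex. It lies in the cells $p-a_j$ and $p-a_j\pm a_i$, $i\in J$. By \eqref{CONVEX}, all of these are earlier than $p$, except for $p-a_j+a_j=p$. The edges to that cell are the ones given by E1 and E2 for the index $j$.
\end{proof}

\subsection{Forcing when $C$ is known}

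\begin{prop} \label{FORCE}
For every $C\subseteq V(G_q)$, we have $Z(G_q;C)\le14q^9$.
\end{prop}
\begin{proof}
For $p\in\Omega$, let $A_p\doteq\{b\in[m]:y_{p,b}\in C\}$. Summing the inequality of Proposition \ref{SCHEMES} over all cells, we find an index $j$ such that
\begin{equation} \label{CHOICE}
\sum_{p\in\Omega}\ell(\sigma_j,A_p)\le10q^2|\Omega|=10q^9.
\end{equation}
Fix this $j$. The \emph{key vertex} of $b$ in cell $p$ is $x_{p,b}$ if $b\in A_p$, and $u_{p,b}$ otherwise.

\medskip
\noindent\emph{The initial set.}
If $p$ is not $j$-interior, color all $m$ key vertices of cell $p$ blue. If $p$ is $j$-interior, choose a longest legal sequence in each list $\LL_g(\sigma_j,A_p)$. Every term of these sequences comes from a different index $b$, and we associate with it the key vertex of $b$. Color blue the remaining $\ell(\sigma_j,A_p)$ key vertices of the cell. By \eqref{BOUNDARY} and \eqref{CHOICE}, the initial set has size at most
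\[
4q^6m+10q^9=14q^9.
\]

\noindent\emph{First phase.}
For every $p$ and every $b\notin A_p$, we have $N\la y_{p,b}\ra=\{x_{p,b}\}$. Let $y_{p,b}$ force $x_{p,b}$.

\medskip
\noindent\emph{Second phase.}
We treat the cells in non-decreasing order of $\lambda_j$, turning all their $x$- and $u$-vertices blue. Suppose that this has been done for all cells earlier than $p$.

Whenever $b\in A_p$ and $x_{p,b}$ is blue, the leaf $y_{p,b}$ can force itself, because $N\la y_{p,b}\ra=\{y_{p,b},x_{p,b}\}$. After that, $x_{p,b}$ can force $u_{p,b}$ by Observation \ref{NBRS}(i). We call these two forces \emph{completing} $b$. In view of the first phase, it suffices to turn all key vertices of the cell blue and to complete every $b\in A_p$. If $p$ is not $j$-interior, this is immediate.

Let $p$ be $j$-interior. We proceed in stages $g=1,\dots,q$. Before stage $g$, every $b\in A_p$ with $g_j(b)<g$ has been completed. Let $(T_1,\dots,T_k)$ be the sequence chosen in $\LL_g(\sigma_j,A_p)$, and let $z_1,\dots,z_k$ be the associated key vertices.

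Consider the white vertices of $N\la u_{p-a_j}(g,r)\ra$, for any $r\in[h]$. By Observation \ref{NBRS}(ii), they lie in cell $p$ and are of two kinds.
\begin{itemize}
\item A vertex $x_{p,b}$ with $g_j(b)=g$ and $r\in S_j(b)$. Here $b\in A_p$, since otherwise $x_{p,b}$ was forced in the first phase.
\item A vertex $u_{p,b}$ with $g_j(b)=g-1$ and $r\in S'_j(b)$. Here $b\notin A_p$, since otherwise $b$ has been completed.
\end{itemize}
In both cases, the vertex is the key vertex of an index that contributes to $\LL_g(\sigma_j,A_p)$. Such key vertices were blue from the start, except for $z_1,\dots,z_k$. Thus the white vertices of $N\la u_{p-a_j}(g,r)\ra$ are exactly the white vertices $z_i$ with $r\in T_i$.

For $i=k,k-1,\dots,1$, choose $r\in T_i\setminus(T_1\cup\dots\cup T_{i-1})$. Since $z_{i+1},\dots,z_k$ are already blue, $u_{p-a_j}(g,r)$ forces $z_i$. Now every $x_{p,b}$ with $b\in A_p$ and $g_j(b)=g$ is blue, and we complete these indices. This ends stage $g$. After stage $q$, all key vertices of the cell are blue and all indices in $A_p$ are completed.

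\medskip
\noindent\emph{Third phase.}
The only white vertices left are the leaves $y_{p,b}$ with $b\notin A_p$. Each of them is forced by $x_{p,b}$.
\end{proof}

\begin{thm} \label{MAIN}
There are connected graphs $G$ of arbitrarily large order $n$ such that
\[
\grd(G;C)\ge n-6n^{9/10}\qquad\text{for every }C\subseteq V(G),
\]
while every robust sequence of $G$ has length at most $5n/6$. Equivalently, $\Zh(G)\le6n^{9/10}$ and $Z(G)\ge n/6$.
\end{thm}
\begin{proof}
The parameter $\Zh$ is additive over components, since $C$ can be chosen separately in each of them. By Proposition \ref{FORCE}, some component $G$ of $G_q$, of order $n$, satisfies $\Zh(G)\le14n/(3q)$. As $n\le3q^{10}$, this gives
\[
\Zh(G)\le14\,(n/3)^{9/10}\le6n^{9/10}.
\]
No $V$-force is possible when all vertices are white, so $\Zh(G)\ge1$. Hence $n\ge3q/14$, which tends to infinity with $q$.

The vertex set of $G$ is a union of the paths $y_{p,b}x_{p,b}u_{p,b}$, so $G$ has at least $n/3$ leaves. Observation \ref{LEAVES} gives $Z(G)\ge n/6$, and Proposition \ref{DICT} translates both bounds into the language of sequences.
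\end{proof}

Let $f(k)$ be the largest value of $Z(G)$ over all graphs with $\Zh(G)\le k$.

\begin{cor} \label{GROWTH}
As $k\to\infty$, we have
\[
\bigl(\tfrac12-o(1)\bigr)(k/14)^{10/9}\le f(k)\le k(k+1).
\]
\end{cor}
\begin{proof}
The upper bound is Proposition \ref{UPPER}. For the lower bound, take $G_q$ with $q=\lfloor(k/14)^{1/9}\rfloor$, and apply Proposition \ref{FORCE} and Observation \ref{LEAVES}.
\end{proof}

\section{Conclusions} \label{SCONC}

On paths and webs, one sequence chosen without knowledge of $C$ attains the worst-case value of $\grd(G;C)$. In general graphs, such a choice can cost a factor of 2 in length, up to an additive constant, and never more. It can also increase the number of omitted vertices by a polynomial factor. Thus the case analysis over loops that defines $\Zh$ can improve the bound $Z$ by a factor of order $n^{1/10}$.

We have not determined the exponent of $f$; Corollary \ref{GROWTH} places it between $10/9$ and 2. Our estimates separate $Z(G_q)$ from $\Zh(G_q)$ only for $q>28$, so small graphs with a large ratio would also be of interest. Finally, deciding whether $\gmin(G)\ge k$ belongs to $\Pi_2^p$, and we do not know whether it is complete for that class.

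\end{document}
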